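# Multi–Instantons and Hypertranscendence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi–instanton amplitudes of two–dimensional quantum gravity found by Mariño, Schiappa and Weiss, as formal series to all loops. They extend to any complex instanton number $\nu$. We prove that the amplitudes with non–integer $\nu$, together with all their derivatives in the coupling and in $\nu$, are algebraically independent over the convergent Laurent series. The loop expansion of an amplitude satisfies an algebraic differential equation if and only if $\nu$ is an integer. For the physical amplitudes, we prove that any algebraic relation among a bounded number of them, all of instanton number at least $\ell$, requires a number of derivatives growing linearly in $\ell$. This rate is optimal. In particular, the Toda recursion obeyed by the one–loop amplitudes has no exact completion of this kind.

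## 1 Introduction

Two–dimensional quantum gravity is one of the few string theories whose instanton sectors can be computed to any desired order. Its specific heat solves the Painlevé I equation, and the amplitude for $\ell$ ZZ–branes can be extracted from a trans–series solution. By degenerating a two–cut matrix model, Mariño, Schiappa and Weiss [1] obtained a two–loop formula for this amplitude which is valid for all $\ell$ at once. It is the partition function of an $\ell\times\ell$ Gaussian matrix model, multiplied by loop corrections which are polynomial in $\ell$.

It is natural to ask how far this formula can be improved. The Gaussian partition function satisfies the Toda recursion, and at every finite loop order the corrections satisfy a difference equation in $\ell$. One might therefore hope for an exact recursion, an exact differential equation with $\ell$ as a parameter, or an expression through known special functions.

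Two lines of work bear on this question. The first concerns the structure of the amplitudes. After the two–parameter trans–series was constructed [2, 3], the amplitudes at non–integer instanton number were recognized as Fourier coefficients of the general tau function [4–8]. They were also related to Argyres–Douglas theory, to topological recursion and to irregular conformal blocks [4, 6, 9]. A formula for their Stokes automorphism was proposed in [10] and derived from Painlevé I in [11] under summability assumptions; see also [12, 13]. The exact identities arising in this way involve infinitely many amplitudes.

The second line is differential Galois theory. Nishioka proved that Painlevé I is irreducible [14], and Casale proved that its Galois groupoid is maximal [15]. These results concern the solutions and their derivatives with respect to initial data. They do not address a Fourier coefficient, which is an integral over a family of solutions. To our knowledge, it was not known whether the amplitude at any non–integer instanton number satisfies a differential equation.

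In this paper we show that the amplitudes at non–integer instanton numbers satisfy no algebraic differential or difference equation at all, separately or jointly, even with arbitrary convergent series as coefficients. This is an analogue of Hölder's theorem on the Gamma function, except that here no functional equation survives. At integer instanton number there are relations. We prove a lower bound on their order which is linear in $\ell$ and is, asymptotically, within a factor of two of the upper bound.

The use of Stokes phenomena to prove independence of divergent series goes back to Écalle [16]. In our case it turns one algebraic relation into infinitely many linear ones. These are then excluded by precisely the two features discovered in [1]. The ultra–dilute scaling $g_s^{\ell^2/2}$ separates different instanton numbers, and the Barnes function separates derivatives in the instanton number. We claim no novelty for the form of the Fourier and Stokes formulae. We prove the versions we need from theorems of Bittmann [17] and Kapaev [18], so that no conjecture is assumed.

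The paper is organized as follows. Section 2 defines the amplitudes and states the results. Section 3 resums the amplitudes and computes their Stokes automorphism. Section 4 proves the independence theorems and gives some applications. We conclude in section 5, and an appendix records two computations of constants.

## 2 Multi–Instantons in 2d Gravity: General Aspects

### 2.1 The Amplitudes

The specific heat $u$ and the partition function $\tau$ satisfy
$$u^2-\tfrac16u''=z,\qquad u=-(\log\tau)''.\tag{2.1}$$
Set $x=z^{-5/4}/\sqrt3$, $A=8/5$ and $D=x^2\,d/dx$. With $u=z^{1/2}w_1$ and $u'=z^{3/4}w_2$, these equations become
$$Dw_1=-\frac{4w_2}{5\sqrt3}+\frac25xw_1,\qquad Dw_2=-\frac{24(w_1^2-1)}{5\sqrt3}+\frac35xw_2,\tag{2.2}$$
$$\Big(D^2-\frac x5D\Big)\log\tau=-\frac{16}{75}w_1.\tag{2.3}$$
They are invariant under $(x,w_1,w_2)\mapsto(-x,w_1,-w_2)$. We use this to reverse the sign of $x$ relative to [1], which affects none of our statements.

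The one–parameter trans–series is $\tau/\tau_0=1+\sum_{\ell\ge1}\zeta^\ell Z_\ell$, where $\tau_0$ is the perturbative partition function. The formula of [1] reads
$$Z_\ell=N_\ell\,\Phi_\ell,\qquad N_\ell=C(\ell)\,x^{\ell^2/2}e^{\ell A/x},\qquad C(\ell)=\frac{G(1+\ell)}{(2\pi)^{\ell/2}\,96^{\ell^2/2}},\tag{2.4}$$
$$\Phi_\ell(x)=1+\frac{94\ell^3+17\ell}{192}\,x+\cdots\in\mathbb C[[x]],$$
where $G$ is the Barnes function. Every coefficient of $\Phi_\ell$ is a polynomial in $\ell$, as we shall rederive in section 3.2. Hence $\Phi_\nu$, $N_\nu$ and $Z_\nu$ are defined for all $\nu\in\mathbb C$.

The entire function $C$ has a zero of order $k$ at $\nu=-k$ for each integer $k\ge1$, and no other zeros. It satisfies
$$\gamma(\nu):=\frac{C(\nu+1)}{C(\nu)}=\frac{\Gamma(1+\nu)}{\sqrt{2\pi}\;96^{\nu+1/2}},\qquad \frac{C'}{C}=\nu\,\frac{\gamma'}{\gamma}-\nu-\frac12.\tag{2.5}$$

### 2.2 Relations Among Amplitudes

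From (2.4) one finds
$$Z_{\ell+1}Z_{\ell-1}=\frac{\ell x}{96}\,Z_\ell^2\,\Big(1+\frac{47}{16}\,\ell x+\cdots\Big),\tag{2.6}$$
whose leading term is the Gaussian Toda recursion. We ask whether any relation of finite form holds to all orders. Let $K$ be the field of convergent Laurent series in $x$.

**Theorem 1.** *The formal series*
$$\partial_x^i\partial_\nu^j\Phi_\nu(x),\qquad i,j\ge0,\quad \nu\in\mathbb C\setminus\mathbb Z,$$
*are algebraically independent over $K$.*

**Theorem 2.** *Let $\ell_1<\dots<\ell_r$ and $d_1,\dots,d_r$ be positive integers. Consider the series $\partial_x^i\Phi_{\ell_j}$ with $0\le i<d_j$ and $1\le j\le r$.*

*(a) If $d_1+\dots+d_j<\ell_j$ for every $j$, they are algebraically independent over $K$.*

*(b) If $d_1+\dots+d_j>2\ell_j+2$ for some $j$, they are algebraically dependent over $\mathbb C(x)$.*

The two independence statements also hold with $Z$ in place of $\Phi$. Indeed, the Leibniz rule relates the two families by an invertible triangular transformation, with entries built from $x^\alpha$, $\log x$ and $e^{\alpha/x}$. Separating these monomials reduces a relation among the $Z$'s to relations over $K$ among the $\Phi$'s.

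## 3 Resumming the Amplitudes

### 3.1 General Results

Let $\Sigma_\pm$ be the sectors $|\arg x\mp\pi/2|<5\pi/6$ of small radius, and let $\mathbb B$ be a small bidisc in $y=(y_1,y_2)$. We call a series in $\mathbb C[[x,y]]$ *summable* if it is the Gevrey–1 expansion in $x$, uniformly in $y$, of holomorphic functions on $\Sigma_+\times\mathbb B$ and on $\Sigma_-\times\mathbb B$. These functions are its Borel sums $s_\pm$. The maps $s_\pm$ are injective. They respect products, derivatives, integration in $y$, composition and inversion.

We shall use three known results.

**Normal form.** At $x=0$ the system (2.2) is Hamiltonian, with eigenvalues $\pm A$ at $w=(1,0)$. Its divergence in $w$ is $x$. It is thus a transversally Hamiltonian doubly–resonant saddle–node, to which Bittmann's theorems apply [17]. They give a unique formal change of variables $w=W(x,y)$ with linear part
$$W_1=1-12y_1-\tfrac18y_2+\cdots,\qquad W_2=2\sqrt3\,\big(-12y_1+\tfrac18y_2\big)+\tfrac{\sqrt3}2x+\cdots,$$
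which brings (2.2) to the form
$$Dy_1=\big(-A+a_1x+c(y_1y_2)\big)y_1,\qquad Dy_2=\big(A+a_2x-c(y_1y_2)\big)y_2.\tag{3.1}$$
Here $a_1+a_2=1$, and $c$ is convergent with $c(0)=0$. The map $W$ is summable, and its Jacobian in $y$ is constant, equal to $-6\sqrt3$.

By uniqueness, the symmetry of (2.2) becomes
$$\iota:(x,y_1,y_2)\mapsto(-x,\;y_2/96,\;96y_1),$$
and $a_1=a_2=1/2$. The appendix shows that $c'(0)=1$. Hence (3.1) has the solutions
$$y_1=\gamma(\nu)\,\zeta\,x^{1/2+\nu}e^{A/x+\rho(x,\nu)},\qquad y_2=\frac{\nu x}{y_1},\qquad \rho=\int_0^x\frac{c(\nu t)-\nu t}{t^2}\,dt.\tag{3.2}$$
The parameters range over $\zeta\in\mathbb C^*$ and $\nu\in\Omega:=\mathbb C\setminus\mathbb Z_{<0}$.

**Painlevé property.** Every solution $u$ of (2.1) is meromorphic in the $z$–plane, and its tau function is entire [19].

**Connection formulae.** Solutions of (2.1) correspond bijectively to Stokes data $(v_k)_{k\in\mathbb Z/5}$ satisfying
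$$v_{k-1}v_{k+1}=1-v_k,\tag{3.3}$$
and the $v_k$ are holomorphic functions of the initial data [5, 19]. Two consecutive non–zero $v_k$ determine the others.

Kapaev's theorem [18], in the form given in [5, Theorem 3.2], says the following; the dictionary is in the appendix. Choose a sign, and suppose that all $v_k\neq0$ and
$$v_0=\zeta,\qquad v_{\pm1}=e^{\mp2\pi i\nu},\tag{3.4}$$
with $\nu$ purely imaginary. Then, as $x\to0$ along $\arg x=\pm\pi/2$,
$$w_1=1-12\gamma(\nu)\zeta\,x^{1/2+\nu}e^{A/x}-\frac{\nu}{8\gamma(\nu)\zeta}\,x^{1/2-\nu}e^{-A/x}+O(x).\tag{3.5}$$

We now combine these results. Call $(x,\nu,\zeta)$ *admissible* if $x\in\Sigma_\pm$ and the point (3.2) lies in $\mathbb B$. The admissible set is the complement of a proper analytic subset of $\Sigma_\pm\times\mathbb B$, so it is connected.

As $x\to0$ along the curve $|x^\nu e^{A/x}|=1$, with $\pm\operatorname{Im}x>0$, we have $y=O(|x|^{1/2})$, locally uniformly in the parameters. On the end of this curve $w=s_\pm W(x,y)$ defines a solution $u^\pm(z;\nu,\zeta)$ of (2.1), depending holomorphically on $(\nu,\zeta)\in\Omega\times\mathbb C^*$. By connectedness, it is given by the same formula at all admissible points.

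*The solution $u^\pm(z;\nu,\zeta)$ has Stokes data (3.4) for all $(\nu,\zeta)\in\Omega\times\mathbb C^*$.* To see this, first take $\nu$ imaginary and non–zero, and $\zeta$ generic. The solution in (3.5) has $w_1-1=O(|x|^{1/2})$. Integrating (2.2) over unit intervals in $1/x$ gives $w_2=O(|x|^{1/2})$. This solution therefore lies in the range of $s_\pm W$, with $y=O(|x|^{1/2})$, and comparison with (3.5) shows that $y$ is given by (3.2). The general case follows by analytic continuation.

### 3.2 The Tau Function

Let $p=u'$ and $H=\frac12p^2-2u^3+6zu$, so that $H'=6u$. Tau functions are normalized by $(\log\tau)'=-H/6$. Write $\delta$ for the differential at fixed $z$. Following [5], set
$$\theta=-\tfrac1{30}\big(4z\,\delta H+3p\,\delta u-2u\,\delta p\big).$$
Direct differentiation along solutions gives $\partial_z\theta=-\delta H/6$. Moreover,
$$\delta\theta=\tfrac16\,\delta u\wedge\delta p=-x^{-1}\delta y_1\wedge\delta y_2 .$$
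In terms of $w$,
$$\theta=-\frac{2}{45x^2}\,\delta\Big(\frac{w_2^2}2-2w_1^3+6w_1\Big)-\frac{3w_2\,\delta w_1-2w_1\,\delta w_2}{30\sqrt3\,x}.\tag{3.6}$$
We can therefore define $f(x,y)$ by integrating a closed form:
$$\delta f=\theta+\frac{y_1\delta y_2-y_2\delta y_1}{2x},\qquad f(x,0)=0.\tag{3.7}$$
The series $x^2f$ is summable, and $f$ is invariant under $\iota$.

Now put
$$F=f+\log C(\nu)+\frac{\nu^2}2(1+\log x)+\int_0^\nu\mu\,\partial_\mu\rho(x,\mu)\,d\mu .$$
The last term of (3.7) equals $\frac12\delta\nu-\nu\,\delta\log y_1$. Hence (2.5) and (3.2) give
$$\delta F=\theta-\nu\,\delta\log\zeta .$$
It follows that $\partial_zF+H/6$ does not depend on $(\nu,\zeta)$. Since $\partial_zF$ vanishes at $y=0$, we get $\partial_zF=-(H-H|_{y=0})/6$. This holds for both Borel sums, and therefore also formally.

Let $\tau_0^\pm$ be a tau function of the solution $s_\pm W(x,0)$. Then $\tau^\pm=\tau_0^\pm\exp(s_\pm F)$ is a tau function of $u^\pm$. By the Painlevé property it extends holomorphically to all $(z,\nu,\zeta)\in\mathbb C\times\Omega\times\mathbb C^*$; near a pole of $u^\pm$, joint holomorphy follows from Cauchy's formula in $z$. It satisfies
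$$d\log\tau^\pm=-\tfrac16H\,dz+\theta-\nu\,d\log\zeta.\tag{3.8}$$

We next determine the polar part of $f$. Assign charge $i-j$ to $y_1^iy_2^j$. By (2.3), the components of charge $n\ne0$ satisfy
$$\Big(D^2-\frac x5D\Big)f_n=-\frac{16}{75}\,(W_1)_n .$$
By (3.1), $D$ acts on them as multiplication by the unit $n\,(c(y_1y_2)-A)$, plus terms which raise the power of $x$. Thus $f_n$ has no pole in $x$, and the coefficient of $x^0y_1$ in $f$ is $1$.

The component of charge zero is even in $x$, by $\iota$–invariance. Hence $f=x^{-2}f_*(y_1y_2)+g(x,y)$, where $f_*$ is convergent, $g$ is summable, and both vanish at $y=0$. Substituting $y_1y_2=\nu x$ gives
$$F=\log C(\nu)+\frac{\nu^2}2\log x+\frac{\kappa_1\nu}x+\kappa_2\nu^2+h(x,\nu)+g(x,y).\tag{3.9}$$
Here $\kappa_1,\kappa_2$ are constants, and $h=\sum_{n\ge1}h_n\nu^{n+2}x^n$ converges for small $\nu x$.

Write $e^g=\sum e_{ij}(x)y_1^iy_2^j$, and define
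$$\Phi_\nu(x)=e^{h(x,\nu)}\sum_{i\ge0}e_{ii}(x)(\nu x)^i.\tag{3.10}$$
We shall see shortly that this agrees with section 2. The coefficients of (3.10) are polynomials in $\nu$, and
$$\Phi_\nu(0)=1,\qquad\Phi_0=1,\qquad\Phi_{-\nu}(-x)=\Phi_\nu(x).$$
The sum in (3.10) is the average of $e^{g(x,t,\nu x/t)}$ over a fixed small circle in $t$. Thus $\Phi_\nu$ is summable, uniformly for bounded $\nu$, and so are its $\nu$–derivatives.

Let $T_\nu^\pm(z)$ be the constant term of the Laurent series of $\tau^\pm$ in $\zeta$. We use the periodicity argument of [7, section 2.2]. By (3.4), $u^\pm$ is unchanged under $\nu\to\nu+1$. Then (3.8) gives
$$\zeta\,\tau^\pm(z;\nu+1,\zeta)=\kappa_0\,\tau^\pm(z;\nu,\zeta)$$
for some constant $\kappa_0$.

Compare the coefficients of $\zeta^1$. Laurent coefficients can be computed on any circle, so on each side we may use an admissible one and apply (3.9). As $x\to0$ we find, for every $\nu$,
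$$e^{\kappa_1/x+\kappa_2(2\nu+1)}=\kappa_0\,e^{A/x}\,(1+O(x)).$$
Therefore $\kappa_1=A$, $\kappa_2=0$ and $\kappa_0=1$. We conclude that
$$[\zeta^n]\,\tau^\pm(z;\nu,\zeta)=T^\pm_{\nu+n}(z),\qquad T^\pm_\nu=\tau_0^\pm\,N_\nu\,s_\pm\Phi_\nu.\tag{3.11}$$
The first identity holds whenever $\nu,\nu+n\in\Omega$, and the second for small $x\in\Sigma_\pm$.

At $\nu=0$ we have $y_2=0$, and $e^F=e^{g(x,y_1,0)}$ is the one–parameter trans–series. By (3.11) its coefficients are $N_\ell\Phi_\ell$. This proves the structure (2.4) to all loops, and identifies (3.10) with the series of section 2.

### 3.3 The Stokes Automorphism

For $|\zeta|<1$ put $\sigma(\zeta)=\frac1{2\pi i}\log(1-\zeta)$. By (3.3) and (3.4),
$$u^+(z;\nu,\zeta)=u^-(z;\nu+\sigma(\zeta),\zeta).$$
By (3.8), the logarithmic differentials of the two tau functions differ by $\sigma\,d\log\zeta$. After rescaling $\tau_0^+$ by a constant, we obtain
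$$\tau^+(z;\nu,\zeta)=e^{-\mathrm{Li}_2(\zeta)/2\pi i}\;\tau^-(z;\nu+\sigma(\zeta),\zeta).\tag{3.12}$$

We want the constant term of this identity in $\zeta$. Introduce the formal operator
$$\mathcal M=\exp\Big(-\frac1{2\pi i}\sum_{m\ge1}\frac{1+m\partial_\nu}{m^2}\,e^{-m\partial_\nu}\Big)=\sum_{m\ge0}\mathcal M_m\,e^{-m\partial_\nu},\tag{3.13}$$
where $e^{-m\partial_\nu}$ is the shift $\nu\to\nu-m$. Each $\mathcal M_m$ is a polynomial of degree at most $m$ in $\partial_\nu$. Write $E=e^{-A/x}$.

Let $x\to0$ in a closed subsector of $|\arg x|<\pi/3$, and let $\nu$ lie on a circle about $0$ of non–integer radius. Take $\zeta$ on the circle where $|y_1|=|x|^{1/2}$. Then $|\zeta|\le|x|^{-M}|E|$ for some $M$.

Changing $\nu$ by at most $|x|$ changes $y_1$, $y_2$ and $N_\nu$ by bounded factors. By (3.9), the function
$$\eta\longmapsto e^{-\mathrm{Li}_2(\eta)/2\pi i}\;\frac{\tau^-(z;\nu+\sigma(\eta),\zeta)}{\tau_0^-N_\nu}$$
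is therefore holomorphic and uniformly bounded on $|\eta|\le|x|$. Its Taylor polynomial of degree $n$ approximates it at $\eta=\zeta$ with error $O(|\zeta/x|^{n+1})$. Averaging (3.12) over the $\zeta$–circle and using (3.11), we find
$$\frac{\tau_0^+}{\tau_0^-}\,s_+\Phi_\nu=\sum_{m=0}^nN_\nu^{-1}\mathcal M_m\,s_-Z_{\nu-m}+O\big(|x|^{-M_n}|E|^{n+1}\big).\tag{3.14}$$

The ratios $C^{(j)}(\nu-m)/C(\nu)$ are entire for $j\le m$. So every term of (3.14) is holomorphic inside the $\nu$–circle, and the estimate holds there by the maximum principle. Cauchy's inequalities allow us to differentiate it in $\nu$ and in $x$. Dividing by the case $\nu=0$ removes the factor $\tau_0^+/\tau_0^-$.

Let us restate this algebraically. Let $\mathcal F$ be the ring of finite sums of terms $x^\alpha(\log x)^k\varphi(x)$, with $\alpha\in\mathbb C$, $k\geq 0$ and $\varphi\in\mathbb C[[x]]$. Let $R\subset\mathcal F$ be the subring generated by $K$, the $x^\alpha$, $\log x$, and all $\partial_x^i\partial_\nu^j\Phi_\nu$ with $\nu\in\mathbb C$. The sums $s_\pm$ are homomorphisms of differential rings on $R$.

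By (3.14), every $\phi\in R$ has an expansion
$$s_+\phi\sim\sum_{m\ge0}E^m\,s_-\phi_m,\qquad\phi_m\in R,$$
with remainders as in (3.14). The $\phi_m$ are unique, because the sum of a non–zero element of $R$ cannot be exponentially small. Hence $\mathfrak S\phi=\sum E^m\phi_m$ is a well–defined homomorphism of differential rings. It fixes $K$, $x^\alpha$ and $\log x$, and we extend it to $R[[E]]$ by fixing $E$. It commutes with $\partial_\nu$, and
$$\mathfrak S^k\Phi_\nu=\frac1{N_\nu}\,\frac{(\mathcal M^kZ)_\nu}{(\mathcal M^kZ)_0},\qquad k=0,1,2,\dots\tag{3.15}$$
For $k=1$ this is (3.14). For the induction step, $\mathfrak S$ substitutes $\mathcal MZ/(\mathcal MZ)_0$ for $Z$, and the common denominator cancels in the ratio. Equation (3.15) is the formula of [10, 11] at fixed instanton number.

As a check, which is not used below, insert
$$(1+\partial_\nu)Z_\nu\big|_{\nu=0}=\frac Ax+\frac12+\frac{17x}{192}+\cdots$$
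into the usual dispersion relation. This predicts $59.29$ for the coefficient of $x^6$ in $\Phi_1$. The sixth–order polynomial listed in [1, section 4.5] gives $59.27$.

## 4 Algebraic Independence of Multi–Instantons

### 4.1 General Formulae

Suppose that finitely many of the series $\partial_x^i\partial_\nu^j\Phi_\nu$, with $\nu\in\Omega$, are algebraically dependent over $K$. Choose a non–zero polynomial relation $P=0$ among them of minimal total degree. Let $p_{\nu ij}\in\mathbb C((x))$ be the values of the partial derivatives of $P$ at these series. By minimality they are not all zero.

Apply $\mathfrak S^k$ to the relation. By (3.15), each coefficient of $E$ in the result is a polynomial in $k$. It vanishes for all integers $k\geq0$, so we may differentiate at $k=0$. From (3.13),
$$\frac{d}{dk}\,\mathfrak S^k\Phi_\nu\Big|_{k=0}=-\frac1{2\pi i}\sum_{m\ge1}\frac{V_m(x,\nu)-\Phi_\nu\,V_m(x,0)}{m^2},\qquad V_m=\frac{(1+m\partial_\nu)Z_{\nu-m}}{N_\nu}.$$
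The term $V_m$ carries the factor $E^m$. For $m\ge2$ we have $V_m(x,0)=0$, because $C$ has a multiple zero at $-m$. Separating powers of $E$ gives
$$\sum_{\nu,i,j}p_{\nu ij}\,\partial_x^i\partial_\nu^jV_m(x,\nu)=0\qquad\text{for every }m\ge2.\tag{4.1}$$
The essential point is that the coefficients do not depend on $m$.

We can write $V_m=C(\nu)^{-1}x^{-1-\nu^2/2}\,E^m\,U_m(x,\nu-m)$, where
$$U_m(x,\mu)=(mA+x+mx\,\partial_\mu)\Big[C(\mu)\,x^{\mu^2/2}\,\Phi_\mu(x)\Big].$$
Move the prefactor $C(\nu)^{-1}x^{-1-\nu^2/2}$ through the derivatives, trade $\partial_x$ for $D$, and use $DE=AE$. The first two operations change the coefficients in an invertible, triangular way which is independent of $m$. We obtain $q_{\nu ij}\in\mathcal F$, not all zero, such that
$$\sum_{\nu,i,j}q_{\nu ij}\,\big[(D+mA)^i\,\partial_\mu^jU_m\big](x,\nu-m)=0\qquad\text{for every }m\ge2.\tag{4.2}$$

Put $\Lambda=\log x$. Since $D$ raises the power of $x$ by one,
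$$(D+mA)^i\partial_\mu^jU_m=x^{\mu^2/2}\Big\{(mA)^{i+1}\,e^{-\mu^2\Lambda/2}\,\partial_\mu^j\big(C(\mu)e^{\mu^2\Lambda/2}\big)+\cdots\Big\}.\tag{4.3}$$
The dots stand for positive integer powers of $x$, with coefficients polynomial in $\Lambda$.

Finally, order complex exponents by their real parts, and then by their imaginary parts. Every non–zero element of $\mathcal F$ has a lowest exponent, whose coefficient lies in $\mathbb C[\Lambda]$. Lowest terms multiply, so $\mathcal F$ is an integral domain.

### 4.2 Non–Integer Instanton Number

We now prove Theorem 1. Suppose that (4.2) holds with every $\nu\notin\mathbb Z$. Discard those $\nu$ for which all $q_{\nu ij}$ vanish.

*The ultra–dilute scaling isolates one instanton number.* Let $\alpha_\nu$ be the lowest exponent occurring in the $q_{\nu ij}$, and let $\bar q_{\nu ij}(\Lambda)$ be the coefficient of $x^{\alpha_\nu}$ in $q_{\nu ij}$. By (4.3), the contribution of $\nu$ to (4.2) has all exponents at least
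$$\alpha_\nu+\tfrac12(\nu-m)^2.$$
For $\nu\ne\nu'$ these bounds differ by a constant minus $m(\nu-\nu')$. In our ordering, this difference is non–zero and of constant sign for large $m$. So there is a single $\nu$ whose bound is strictly the lowest for all large $m$, and the coefficient of that power of $x$ must vanish.

Fix this $\nu$. Give $\Lambda$ a numerical value at which the $\bar q_{\nu ij}$ are not all zero. Since $\nu\notin\mathbb Z$, we may divide by $C(\nu-m)$. We get
$$\sum_{j=0}^JQ_j(m)\,B_j(\nu-m)=0\qquad\text{for all large }m.\tag{4.4}$$
Here $Q_j(m)=\sum_i\bar q_{\nu ij}\,(mA)^{i+1}$ are polynomials, $J$ is the largest index with $Q_J\neq0$, and
$$B_j(\mu)=\big(\partial_\mu+\lambda(\mu)\big)^j\,1,\qquad\lambda=\frac{C'}{C}+\mu\Lambda .$$

*The Barnes function excludes (4.4).* By (2.5) and the reflection formula for $\psi=\Gamma'/\Gamma$,
$$\lambda(\mu)=\mu\big(\psi(-\mu)-\pi\cot\pi\mu+\Lambda-\log96-1\big)-\tfrac12 .$$
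Along $\mu=\nu-m$, the cotangent and all its derivatives are constant. Stirling's series shows that every $\lambda^{(k)}(\nu-m)$ has an asymptotic expansion in $\mathbb C((1/m))[\log m]$ of degree at most one in $\log m$. For $\lambda$ itself, the coefficient of $\log m$ is $\nu-m$.

Now $B_j$ equals $\lambda^j$ plus products of fewer than $j$ factors $\lambda^{(k)}$. Its expansion therefore has degree exactly $j$ in $\log m$, with leading coefficient $(\nu-m)^j$. The coefficient of $(\log m)^J$ in the expansion of (4.4) is then $Q_J(m)(\nu-m)^J$, which is not zero. This contradiction proves Theorem 1. ∎

### 4.3 Integer Instanton Number

At integer instanton number, $C(\ell-m)$ vanishes for $m>\ell$. We therefore use only finitely many of the equations (4.2).

To prove Theorem 2(a), put $n=d_1+\dots+d_r$. A relation would give, by (4.2), a linear dependence over $\mathcal F$ among the rows of the $n\times n$ matrix
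$$\big[(D+mA)^iU_m\big](x,\ell_j-m).$$
Its rows are labelled by $(j,i)$ with $i<d_j$, and its columns by $m=2,\dots,n+1$. We show that its determinant is not zero.

Expand the determinant along the $r$ blocks of rows. The terms correspond to ordered partitions of the columns into sets $I_1,\dots,I_r$ with $|I_j|=d_j$. By (4.3), such a term has lowest exponent at least
$$\frac12\sum_j\sum_{m\in I_j}(\ell_j-m)^2=\text{const}-\sum_j\ell_j\sum_{m\in I_j}m .$$
Since the $\ell_j$ increase strictly, this has a unique minimum. It is attained when $I_1,\dots,I_r$ are consecutive intervals in increasing order. Up to sign, the coefficient of that power of $x$ is
$$\prod_{j=1}^r\Bigg(\prod_{m\in I_j}mA\,C(\ell_j-m)\prod_{\substack{m,m'\in I_j\\ m<m'}}A\,(m'-m)\Bigg).$$
The largest element of $I_j$ is $d_1+\dots+d_j+1\le\ell_j$. Hence no factor vanishes, and (a) follows.

For (b), consider the coefficients of $y_1^0,\dots,y_1^\ell$ in the two components of $W(x,y_1,0)$. By (2.2) and (3.1), these $2\ell+2$ series satisfy a closed first–order polynomial system over $\mathbb C(x)$. They generate a differential field of transcendence degree at most $2\ell+2$ over $\mathbb C(x)$.

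By (3.6) and (3.7), this field contains $e_{k0}$ for all $k\le\ell$. By (3.11), $\Phi_k$ is a constant multiple of $x^{-k(k-1)/2}e_{k0}$. So the field contains $\Phi_1,\dots,\Phi_\ell$ and all their derivatives. Taking $\ell=\ell_j$ proves (b). ∎

### 4.4 Applications

**Integrality of the instanton number.** Theorems 1 and 2(b), together with $\Phi_0=1$ and $\Phi_{-\ell}(x)=\Phi_\ell(-x)$, show that *$\Phi_\nu$ satisfies an algebraic differential equation over $K$ if and only if $\nu\in\mathbb Z$.*

There is an analytic counterpart. For $\nu\notin\mathbb Z$, the Fourier coefficient $T_\nu^\pm(z)$ of the tau function is an entire function which satisfies no algebraic differential equation over $\mathbb C(z)$. Indeed, differentially algebraic functions form a field, and this field contains $\tau_0^\pm N_\nu$. By (3.11), an equation for $T_\nu^\pm$ would give one for $s_\pm\Phi_\nu$, and hence for $\Phi_\nu$. In particular, $T_\nu^\pm$ is not a finite expression in elementary, hypergeometric, elliptic or Painlevé functions of $z$.

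**Recursions.** Consider a non–zero polynomial in finitely many $\partial_x^i\partial_\nu^j\Phi_{\nu+k}$, $k\in\mathbb Z$, with coefficients in $K[\nu]$. It can vanish for only finitely many integers $\nu$. Otherwise it would vanish for all $\nu$, since each of its coefficients in $x$ is a polynomial in $\nu$. This would contradict Theorem 1.

Theorem 2(a) allows the degree and the coefficients to depend on $\ell$ in an arbitrary way. It shows that $Z_\ell,\dots,Z_{\ell+r}$ and their $x$–derivatives of order less than $d$ satisfy no relation over $K$ once $\ell>(r+1)d$. It also shows that, for each $\ell\ge5$, the five quantities entering a Toda equation,
$$Z_{\ell-1},\quad Z_\ell,\quad\partial_xZ_\ell,\quad\partial_x^2Z_\ell,\quad Z_{\ell+1},$$
are algebraically independent over $K$. Thus (2.6) has no exact completion of bounded range and order.

**Matrix models off criticality.** The lower bound passes to any model whose amplitudes have those of 2d gravity as their double–scaling limit, order by order. Let $\epsilon=t_c-t$ be the distance to the critical 't Hooft coupling, and let $\phi_\ell\in\mathbb C((\epsilon^{1/4}))[[g_s]]$ be the loop expansions of the model. *Assume* that, for some constant $b\ne0$, each $\phi_\ell(\epsilon,b\,x\epsilon^{5/4})$ lies in $\mathbb C[[\epsilon^{1/4},x]]$ and reduces to $\Phi_\ell(x)$ at $\epsilon=0$. This is the limit used in [1] for the cubic model; we do not prove it here.

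Under the inequalities of Theorem 2(a), the series $\partial_t^i\phi_{\ell_j}$ with $i<d_j$ are then algebraically independent over $\mathbb C((\epsilon^{1/4}))(g_s)$. To see this, write a relation in terms of $\epsilon\partial_\epsilon$, clear denominators and substitute $g_s=b\,x\epsilon^{5/4}$. Divide by the lowest power of $\epsilon$ in the coefficients and set $\epsilon=0$. The operator $\epsilon\partial_\epsilon$ becomes $-\frac54x\partial_x$, and we obtain a non–zero relation which Theorem 2(a) forbids.

## 5 Conclusions and Outlook

We have determined how far the multi–instanton formula of [1] for 2d gravity can be improved by finite algebraic differential or difference equations with convergent coefficients. At non–integer instanton number there are no such equations. At integer instanton number they exist, but their order must grow linearly. The difference between the two cases comes from the zeros of the Barnes function, which cut off the tower of Stokes terms exactly when the instanton number is an integer.

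Several questions remain. We have not determined the exact threshold between the two ranges in Theorem 2. Our theorems also say nothing against identities with infinitely many terms, such as the bilinear relations implied by (3.11). It would be interesting to treat the two–cut cubic model directly. There we expect the partition function, continued in the two filling numbers, to be differentially algebraic only when one of them is an integer. The argument of section 4 uses little beyond (2.4) and (3.15), so the main task would be to establish the corresponding Stokes formula.

## A Normalizations

**The coefficient $c'(0)$.** At $x=0$, write $D=-A\,\partial_s$ and $w_1=1+\chi$. Then (2.2) becomes $\chi_{ss}=\chi+\chi^2/2$. Start from $\chi=P+Q+\cdots$, with $P\propto e^{\omega s}$ and $Q\propto e^{-\omega s}$. The second–order term is $\frac16(P^2+Q^2)-PQ$, and the resonant third–order term gives $\omega=1-\frac5{12}PQ+\cdots$. Since $PQ=\frac32y_1y_2+\cdots$, we find $-A\omega=-A+y_1y_2+\cdots$. Hence $c'(0)=1$.

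**Kapaev's formula.** The equation $q_{tt}=6q^2+t$ of [5] becomes (2.1) under $t=-6^{1/5}z$ and $u=6^{2/5}q$. The rays $\mathcal R_{\pm1}$ of that paper are $\arg x=\pm\pi/2$. Put $X=2/|x|$ and $v_k=e^{2\pi i\nu_k}$. For $k=\pm1$ and imaginary $\nu_k$, Theorem 3.2 of [5] states that on $\mathcal R_k$
$$w_1=1-\sqrt6\sum_{\varepsilon=\pm1}\alpha_\varepsilon(\nu_k)\,v_{k+1}^{\varepsilon}\,X^{-1/2-\varepsilon\nu_k}e^{4i\varepsilon X/5}+O(X^{-1}),$$
$$\alpha_+(\nu)=\frac{48^{-\nu}e^{-i\pi(1+2\nu)/4}\,\Gamma(1+\nu)}{2\sqrt\pi},\qquad\alpha_-(\nu)=\frac{48^{\nu}e^{-i\pi(1-2\nu)/4}\sqrt\pi}{\Gamma(\nu)}.$$

For $k=-1$, put $\nu=\nu_{-1}$ and $X=2e^{-i\pi/2}/x$. For $k=1$, put $\nu=-\nu_1$ and $X=2e^{i\pi/2}/x$, and use $v_2=(1-v_1)/v_0$ together with $\Gamma(-\nu)\Gamma(1+\nu)=-\pi/\sin\pi\nu$. In both cases the coefficient of $x^{1/2+\nu}e^{A/x}$ is
$$-\frac{\sqrt3}{2\sqrt\pi}\,96^{-\nu}\,\Gamma(1+\nu)\,v_0=-12\gamma(\nu)\,\zeta,$$
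and the product of the two coefficients is $3\nu/2$. This is (3.5).
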